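\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\newenvironment{Proof}[1][Proof]{\noindent{\bfseries #1. }}{\hfill\rule{5.6pt}{6pt}\medskip\par}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lr}{\mathrm{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\langle}
\newcommand{\RR}{\rangle}

\title{Gaussian residues and Cauchy coefficients: The law of random square subsystems of arbitrary least-squares problems}
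\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical analysis of distributed multipoles (SADM) solves random square subsystems of a least-squares problem, and its output was conjectured to follow a Cauchy law. We study this question in an arbitrary space $V\subset\Lr^2(\mu)$ of large dimension $N$. Suppose that $N-o(N)$ random points impose independent conditions on $V$. With no assumption on $V$ or $\mu$, we prove that with high probability every normalized function vanishing at these points is distributed approximately as a scale mixture of centered Gaussian variables. In particular, for any isotropic law, the distance from one of $N$ independent vectors to the span of the others is asymptotically a mixture of half-normal variables. We then prove that, as soon as this distance has its natural order of magnitude, the solution of the subsystem, given all but a bounded number of its equations, is asymptotically Cauchy. Neither independence of the coordinates, nor concentration, nor regularity of the marginals is required.
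\end{abstract}

\section{Introduction}

The point charges of a molecular force field are commonly obtained by a least-squares fit to the electrostatic potential on a large grid \cite{cox}. The fit returns one number per atom and does not say how well that number is determined. The SADM algorithm of Chipot, \'Angy\'an and Millot \cite{chipot} was designed to supply this information. It draws as many grid points as there are unknowns, solves the resulting square system, and repeats. The histograms obtained in this way look like Cauchy densities. Champagnat, Chipot and Faou \cite{ccf} extended the algorithm to general least-squares problems. They accounted for its heavy tails in the Wishart case, and noted that the general case depends on unsolved questions about random matrices.

The matrices in question have independent rows, but the entries of a row are functions of a single random point and may be dependent in any way. The law of the solution is explicit for stable entries and for certain rotation-invariant ensembles (see Feinberg \cite{feinberg}). For independent entries with enough moments, Tao and Vu \cite{tv} proved that the distance from a row to the span of the others is asymptotically half-normal. For subgaussian entries, Nguyen and Vu \cite{nv} proved that the normal vector to this span has asymptotically Gaussian coordinates, so that their ratios are Cauchy. These arguments rest on the central limit theorem for sums of independent entries.

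For dependent entries, Fan, Ma, Paquette and Wang \cite{fmpw} and Ma and Misiakiewicz \cite{mm} obtained local spectral laws, away from the origin, when the quadratic forms of a row concentrate. Mourtada \cite{mourtada} bounded the smallest singular value of tall matrices under a small-ball condition, and Luh \cite{luh} proved that square matrices of random Boolean tensors are invertible with high probability. None of these results identifies the law of the solution of a square system.

In mathematical terms, we are given a probability space $(\Omega,\mu)$ and linearly independent functions $\gamma_1,\ldots,\gamma_n,f$ in $\Lr^2(\mu)$. The residue of $a\in\R^n$ is
$$
\rho(a)=f-\sum_{i=1}^n a_i\gamma_i .
$$
The least-squares solution minimizes the $\Lr^2(\mu)$ norm of $\rho(a)$. The SADM solution $\beta$ makes $\rho(\beta)$ vanish at $n$ independent points of law $\mu$. This article has two aims:
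\begin{itemize}
\item To determine the possible laws of the residue for \emph{all} such problems. After normalization, their limits as $n\to\infty$ are exactly the scale mixtures of centered Gaussian laws with second moment at most one (Theorem~\ref{thm:general}).
\item To derive the Cauchy law from an order-of-magnitude estimate. It suffices that the residue at a new point be rarely much smaller than its root mean square (Theorem~\ref{thm:deloc} and Corollary~\ref{cor:cauchy}).
\end{itemize}

The first statement holds for every function in a random subspace. It should be distinguished from the theorem of Diaconis and Freedman \cite{df}, which concerns most directions: the direction selected by the sample need not be typical for the uniform measure. A closer precedent in spirit is the theorem of Backhausz and Szegedy \cite{bs} on almost eigenvectors of random regular graphs. It also yields a Gaussian limit with a possible loss of variance, though by a different argument.

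Our proof shows that the error in Stein's identity for the residue is its scalar product with a function that takes only $e^{o(j)}$ values, at a suitable intermediate dimension $j$. The last $j$ sample points make the residue almost orthogonal to all these values. We borrow several ideas. The covering argument by Gaussian shifts comes from the proof of the dual Sudakov inequality \cite{lt} and from Lata{\l}a \cite{latala}. The use of gradients of low complexity is inspired by Eldan \cite{eldan}, and the conditioning on a small amount of information by pinning lemmas \cite{ckpz}. Lemma~\ref{lem:weight} is a version of the reweighting of Cohen et al.\ \cite{cohen}.

\section{Mathematical setting}

\subsection{Random subsystems}

Let $V$ be a subspace of dimension $N$ of the real space $\Lr^2(\mu)$, with fixed representatives for the elements of a basis. The symbols $\|\cdot\|$ and $\LL\cdot,\cdot\RR$ refer to $\Lr^2(\mu)$. Integrals with no stated measure are taken against $\mu$ in each variable.

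Draw independent points $X_N,X_{N-1},\ldots,X_1$ of law $\mu$, in this order, and set
$$
H_k=\{h\in V:\ h(X_i)=0\text{ for all }i>k\},\qquad \F_k=\sigma(X_i,\ i>k).
$$
We call $k$ the \emph{level}. If $H_1$ is a line spanned by a unit vector $h$, let
$$
d=|h(X_1)|,
$$
and otherwise let $d=0$. Two instances should be kept in mind.
\begin{itemize}
\item[\bf(a)] If $V$ is spanned by $\gamma_1,\ldots,\gamma_n,f$, then $N=n+1$. When the square subsystem is invertible, $H_1$ is spanned by $\rho(\beta)$ and $d=|\rho(\beta)(X_1)|/\|\rho(\beta)\|$.
\item[\bf(b)] Let $\mu$ be the law of a vector $Z\in\R^N$ with $\E ZZ^T=I$, and let $V$ consist of the linear forms. Then $d$ is the distance from one copy of $Z$ to the span of $N-1$ other copies, provided that the latter are linearly independent.
\end{itemize}

\subsection{Main results}

A \emph{Gaussian scale mixture} is the law of $\sigma g$, where $g$ is standard normal and $\sigma\geq0$ is independent of $g$.

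\begin{theorem}\label{thm:general}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\Omega$, $\mu$ and $V$ be arbitrary, and let $1\leq p\leq\delta N$. With probability at least $1-\varepsilon$, either $\dim H_p>p$, or the law under $\mu$ of every $h\in H_p$ with $\|h\|\leq1$ is within Prokhorov distance $\varepsilon$ of a Gaussian scale mixture.
\end{theorem}

In particular, along any sequence of problems with $N\to\infty$, every limit law of $d$ is that of $\sigma|g|$, and $\E\sigma^2\leq1$ by Fatou's lemma. Nothing more can be said in this generality. Indeed, take in {\bf(b)} a standard Gaussian vector multiplied by an independent factor $\sigma>0$ with $\E\sigma^2=1$. The laws of such factors are weakly dense among the laws on $[0,\infty)$ with second moment at most one.

The mixture may have an atom at zero, which corresponds to a localized residue. We call a sequence of problems \emph{delocalized} if there is a nondecreasing function $\omega$ such that
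\begin{equation}\label{eq:D}
\limsup_{N\to\infty}\P(d\leq t)\leq\omega(t)\quad\text{for }0<t<1,\qquad \int_0^1\frac{\omega(t)}{t}\,\dd t<\infty .
\end{equation}
This condition concerns the size of a single random variable. It implies that $\dim H_k=k$ for all $k\geq1$ with probability tending to one.

\begin{theorem}\label{thm:deloc}
Consider a delocalized sequence of problems and fix $p\geq1$. Let $e_1,\ldots,e_p$ be an $\F_p$-measurable orthonormal basis of $H_p$, and let $\nu$ be the law of $(e_1,\ldots,e_p)$ under $\mu$. Every limit in distribution of the random measure $\nu$ is almost surely the law of $\sigma G$, where $G$ is a nondegenerate centered Gaussian vector and $\sigma>0$ is independent of $G$. If the variables $d^2$ are uniformly integrable, then $G$ can be taken standard.
\end{theorem}

\subsection{Reduction to the invertible case}

By the \emph{invertible case} we mean that no nonzero element of $V$ vanishes on a set of positive measure. Then $\dim H_k=k$ almost surely.

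It is enough to prove both theorems in this case. Let $\psi_1,\ldots,\psi_N$ be an orthonormal basis of $V$, and equip $\Omega\times\R^N$ with the product of $\mu$ and the standard Gaussian measure. For $\tau>0$, the functions $(\psi_i(x)+\tau g_i)/\sqrt{1+\tau^2}$ are orthonormal and span a space in the invertible case. Keep $N$ fixed and let $\tau\to0$. On the event $\{\dim H_p=p\}$, the perturbed subspace converges to $H_p$ in coordinates, and the laws of its elements converge accordingly. Theorem~\ref{thm:general} therefore passes to the limit. For Theorem~\ref{thm:deloc}, it suffices to let $\tau$ decrease fast enough with $N$.

From now on we assume that we are in the invertible case.

\section{The general case}\label{sec:general}

\subsection{Preliminary results}

Let $P_k$ be the orthogonal projection of $\Lr^2(\mu)$ onto $H_k$. We identify operators with their kernels and put $r_k(x)^2=P_k(x,x)/k$, so that $\int r_k^2=1$. Adding the point $X_k$ gives
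\begin{equation}\label{eq:step}
P_{k-1}(x,y)=P_k(x,y)-\frac{P_k(x,X_k)P_k(X_k,y)}{P_k(X_k,X_k)} .
\end{equation}
The following lemma is proved in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:decay}
For every $\varepsilon\in(0,1)$ there is $D$ such that, whenever $D\leq K\leq N$ and $k\leq K/D$, every real $\F_K$-measurable function $\phi$ with $|\phi|\leq1$ satisfies
$$
\P\big(\|P_k\phi\|>\varepsilon\mid\F_K\big)\leq e^{-K/D}.
$$
\end{lemma}

We now consider a sequence of problems with $N\to\infty$ and drop its index. Levels are deterministic sequences, whereas $\varepsilon,\eta,\tau,\lambda,L,M$ are constants. All limits are taken along a fixed free ultrafilter. Since the ultrafilter is arbitrary, this suffices for the theorems.

A \emph{random function} is a real or complex function of $x\in\Omega$ and of the sample, and possibly of some additional randomness. A \emph{random constant} is a random function that does not depend on $x$. Uniform integrability means $\lim_{M\to\infty}\lim\E\int|f|\one_{|f|>M}=0$.

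If $\|f\|\leq1$, a \emph{splitting} of $f$ is a decomposition $f=f^\flat+f^\sharp$ into functions with disjoint supports such that
$$
|f^\flat|^2\text{ is uniformly integrable},\qquad \E\,\mu(f^\sharp\neq0)\to0 .
$$
A splitting always exists: cut $|f|$ at a height that tends to infinity slowly enough.

\begin{definition}
Let $K\to\infty$. A random function $a$, with $\|a\|$ bounded by a constant, is \emph{$(\eta,K)$-tame} if there is an $\F_K$-measurable set $\mathcal A\subset\Lr^2(\mu)$ with at most $e^{\eta K}$ elements such that
$$
\lim\P(\mathrm{dist}(a,\mathcal A)>\eta)\leq\eta .
$$
It is \emph{$K$-tame} if this holds for every $\eta>0$.
\end{definition}

Bounded random constants are $K$-tame, and so is a Lipschitz function of finitely many $K$-tame functions. By a diagonal argument, a $K$-tame function can be modified by $o(1)$ so as to take only $e^{o(K)}$ values given $\F_K$.

\begin{lemma}\label{lem:tame}
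Let $f$ be a random function with $\|f\|\leq1$.
\begin{itemize}
\item[\rm(a)] For every $\eta>0$ there is $\eta'>0$ such that $Tf$ is $(\eta,K)$-tame whenever $T$ is an $\F_K$-measurable contraction with $\lim\E\|T\|_\HS^2/K\leq\eta'$.
\item[\rm(b)] If $Q$ is an $\F_K$-measurable orthogonal projection with $Q(x,x)\leq LK$, and if $\E\mu(f\neq0)\to0$, then $Qf$ is $K$-tame.
\end{itemize}
\end{lemma}

\begin{Proof}
Sudakov's inequality \cite[Theorem 3.18]{lt} states that a subset of a Hilbert space with Gaussian width $w$ has an $\eta$-net of size at most $\exp(Cw^2/\eta^2)$, with $C$ absolute. The image of the unit ball under $T$ has width at most $\|T\|_\HS$. Together with Markov's inequality, this gives (a).

For (b), let $\xi$ be a centered Gaussian function with covariance $Q$. By H\"older's inequality, the set $\{Qs:\|s\|\leq1,\ \mu(s\neq0)\leq\tau\}$ has width at most
$$
\tau^{1/4}\,\E_\xi\|\xi\|_{\Lr^4}\leq(3\tau)^{1/4}\sqrt{LK},
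$$
and $\tau$ can be taken arbitrarily small.
\end{Proof}

The next result will be used repeatedly. It allows $f$ and $a$ to depend on each other and on the whole sample.

\begin{proposition}\label{prop:orth}
Let $1\leq k=o(K)$, and let $f\in H_k$ be a random function with $\|f\|\leq1$ and a given splitting. For every $\varepsilon>0$ there is $\eta>0$ such that
$$
\lim\E|\LL f^\flat,a\RR|\leq\varepsilon
$$
for every $(\eta,K)$-tame function $a$ with $\|a\|\leq1$. In particular, $\LL f^\flat,a\RR\to0$ in probability for every $K$-tame $a$.
\end{proposition}

\begin{Proof}
We may assume that $a$ is real. Let $a^M$ be its truncation to $[-M,M]$. Then
$$
|\LL f^\flat,a\RR|\leq\|f^\flat\one_{|a|>M}\|+M\mu(f^\sharp\neq0)^{1/2}+\|P_ka^M\| .
$$
Since $\mu(|a|>M)\leq M^{-2}$, uniform integrability allows us to choose $M$, independently of $a$, so that the first term has limiting expectation at most $\varepsilon/4$. The second term tends to zero in expectation.

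The third term is at most $1$, and also at most $\mathrm{dist}(a,\mathcal A)+\max_{\phi\in\mathcal A}\|P_k\phi^M\|$. Let $D$ be given by Lemma~\ref{lem:decay} for the accuracy $\varepsilon/(4M)$, and take $\eta<\min(1/D,\varepsilon/4)$. The maximum exceeds $\varepsilon/4$ with probability at most $e^{\eta K-K/D}\to0$. The third term therefore has limiting expectation at most $\varepsilon/4+2\eta$.
\end{Proof}

As a first consequence, the part $f^\flat$ remains close to a fixed space of dimension $K$, although it is obtained from $f$ by a nonlinear operation.

\begin{lemma}\label{lem:rank}
In the setting of Proposition~\ref{prop:orth}, for every $\varepsilon>0$ there is an $\F_K$-measurable orthogonal projection $Q$ of rank $K$ such that $\lim\E\|(I-Q)f^\flat\|^2\leq\varepsilon$.
\end{lemma}

\begin{Proof}
Fix $L\geq2$. Lemma~\ref{lem:weight} provides an $\F_K$-measurable function $0\leq w\leq1$ with $\mu(w<1)\leq1/L$, such that the projection $Q$ onto $wH_K$ satisfies $Q(x,x)\leq LK$. We have $(I-Q)wf=0$, and $f^\flat$ and $f^\sharp$ have disjoint supports. Hence
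$$
\|(I-Q)wf^\flat\|^2=-\LL wf^\flat,(I-Q)wf^\sharp\RR=\LL f^\flat,wQ(wf^\sharp)\RR .
$$
This tends to zero by Lemma~\ref{lem:tame}(b) and Proposition~\ref{prop:orth}. Finally, $\lim\E\|(1-w)f^\flat\|^2$ is small for large $L$, by uniform integrability.
\end{Proof}

\subsection{A subspace with a diffuse kernel}

We look for a subspace that contains the residue, up to its sparse part, and in which no two points are strongly coupled. The original space $V$ need not have the second property. It is produced by the sampling.

\begin{proposition}\label{prop:diffuse}
Let $1\leq p=o(N)$. There is a level $j$ with $p=o(j)$ for which the following holds. Take $\varepsilon>0$ and finitely many real random functions $v\in H_p$ with $\|v\|\leq1$, together with splittings. Then there are a constant $L$ and an $\F_j$-measurable orthogonal projection $\Pi$ of $\Lr^2(\mu)$ such that, for each $v$,
\begin{equation}\label{eq:diffuse}
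\Pi(x,x)\leq Lj,\qquad \E\iint\Pi(x,y)^4=o(j^3),\qquad \lim\E\|(I-\Pi)v^\flat\|^2\leq\varepsilon .
\end{equation}
\end{proposition}

\begin{Proof}
\emph{Step 1: choice of the level.} Let $k=\lceil\sqrt{pN}\,\rceil$ and $\varphi(s)=s/(1+s)$. Put
$$
\ell(x,y)=\frac{P_k(x,y)^2}{kP_k(y,y)},\qquad \Delta(x,y)=\varphi(r_k(x)^2)-\varphi\big(r_k(x)^2-\ell(x,y)\big).
$$
Then $\ell(x,y)/(1+r_k(x)^2)^2\leq\Delta(x,y)\leq\ell(x,y)$, and $\iint\ell=1/k$. For $k\leq j\leq N$, set
$$
\Delta_j=\E[\Delta\mid\F_j],\qquad \bar\Delta_j(x)=\int\Delta_j(x,y)\,\dd\mu(y).
$$

The variable $\Phi(x)=\varphi(P_{k-1}(x,x)/k)$ lies in $[0,1]$ and is symmetric in $X_k,\ldots,X_N$. Exchanging $X_j$ with $X_k$ and using \eqref{eq:step}, we find
$$
\E[\Phi(x)\mid\F_{j-1}]-\E[\Phi(x)\mid\F_j]=\bar\Delta_j(x)-\Delta_j(x,X_j).
$$
These martingale increments are orthogonal, so that
$$
\sum_{j=k}^N\E\iint\big(\Delta_j(x,y)-\bar\Delta_j(x)\big)^2\leq1 .
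$$
Let $D=\min(N/k,k^{1/4})$, which tends to infinity. The sum of $1/j$ over $[\sqrt D\,k,Dk]$ diverges. Hence there is a $j$ in this interval whose term in the last display is $o(1/j)$. We fix this $j$.

The set $B=\{\bar\Delta_j\leq k^{-3/4}\}$ is $\F_j$-measurable and satisfies $\mu(B^c)\leq k^{-1/4}$. Since $jk^{-3/2}\to0$, we obtain
\begin{equation}\label{eq:weak}
\E\iint\one_B(x)\,\Delta_j(x,y)^2=o(1/j).
\end{equation}

\emph{Step 2: construction of $\Pi$.} For a constant $M$, let $u=\one_B\one_{r_k\leq M}$, so that $\mu(u=0)\leq M^{-2}+o(1)$. Consider the positive semidefinite kernel
$$
C(x,y)=\E\big[u(x)u(y)P_k(x,y)/k\mid\F_j\big].
$$
We have $C(x,x)\leq M^2$. Jensen's inequality and the lower bound on $\Delta$ give
$$
C(x,y)^2\leq M^2(1+M^2)^2\,\one_B(x)\,\Delta_j(x,y).
$$
Thus $\E\iint C(x,y)^4=o(1/j)$ by \eqref{eq:weak}.

For $\tau>0$, let $\Pi$ be the spectral projection of $C$ on $[\tau/j,\infty)$. The kernel $(j/\tau)C-\Pi$ is positive semidefinite, so $\Pi(x,x)\leq jM^2/\tau$. By the Schur product theorem, the kernel $(j/\tau)^4C(x,y)^4-\Pi(x,y)^4$ is positive semidefinite as well. Testing it on the constant function gives the second estimate in \eqref{eq:diffuse}.

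We claim that
\begin{equation}\label{eq:trace}
\lim\E\,\Tr\big(C(I-\Pi)\big)
\end{equation}
is arbitrarily small if $M$ is large and $\tau$ is small. Given the sample, let $h$ be uniform on the unit sphere of $H_k$, and take a splitting of $h$. Then $C$ is the covariance of $uh$ given $\F_j$. Since $\E\int(uh)^4\leq3M^4$, we have $\E\|uh^\sharp\|^2\to0$. Moreover, $\lim\E\|(1-u)h^\flat\|^2$ is small for large $M$.

Lemma~\ref{lem:rank}, applied with $K=j$, therefore gives a projection $Q$ of rank $j$ for which the limit of
$$
\E\,\Tr\big(C(I-Q)\big)=\E\|(I-Q)uh\|^2
$$
is as small as we please. The operator $C(I-\Pi)$ is bounded above both by $C$ and by $(\tau/j)I$. Splitting its trace according to $Q$ and $I-Q$, we get
$$
\Tr\big(C(I-\Pi)\big)\leq\tau+\Tr\big(C(I-Q)\big),
$$
which proves the claim.

\emph{Step 3: approximation of $v^\flat$.} The contraction $T=(I-\Pi)uP_k$ is $\F_k$-measurable, and $\lim\E\|T\|_\HS^2/k$ is the quantity \eqref{eq:trace}. Using $uv^\flat=uv-uv^\sharp$ and $v^\flat v^\sharp=0$, we can write
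$$
\|(I-\Pi)v^\flat\|^2=\LL v^\flat,(I-\Pi)(1-u)v^\flat\RR+\LL v^\flat,Tv\RR+\LL v^\flat,\Pi(uv^\sharp)\RR .
$$
The first term is small for large $M$, by uniform integrability. The second is small when \eqref{eq:trace} is small, by Lemma~\ref{lem:tame}(a) and Proposition~\ref{prop:orth} with $K=k$. For fixed $M$ and $\tau$, the third tends to zero, by Lemma~\ref{lem:tame}(b) and Proposition~\ref{prop:orth} with $K=j$.
\end{Proof}

\subsection{The conditional Gaussian law}

We keep the level $j$ of Proposition~\ref{prop:diffuse}. In what follows, tame means $j$-tame.

It is convenient to pass to the ultraproduct of the probability spaces carrying $\P\otimes\mu$ (see \cite{es}). This is a probability space, with expectation $\hE$, on which every random function $f$ that is bounded in measure defines a random variable $\hat f$. The correspondence commutes with continuous maps, and every bounded random variable is represented by a bounded $f$. If $f$ is uniformly integrable, then $\hE\hat f=\lim\E\int f$. Note that $f$ and $f^\flat$ define the same variable.

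Let $\G$ be the $\sigma$-field generated by the bounded tame functions, and let $\Sc\subset\G$ be the one generated by the bounded random constants. The variables represented by bounded tame functions form an algebra that is closed under bounded $\Lr^2$ limits. Consequently, every bounded $\G$-measurable variable has a bounded tame representative. For bounded $f$, the random constant $\int f$ represents $\hE[\hat f\mid\Sc]$.

Given $\Pi$ as in \eqref{eq:diffuse}, we define
$$
S(x,y)=\Pi(x,y)^2/j .
$$
This kernel is positive semidefinite and pointwise nonnegative. Its row integrals are at most $L$, and $\E\|S\|_\HS^2=o(j)$. By Lemma~\ref{lem:tame}(a), $Sq$ is bounded and tame for every bounded $q$. It follows that, for bounded $q$,
\begin{equation}\label{eq:pin}
\hE[\hat q\mid\G]=0\quad\Longrightarrow\quad\E\LL q,Sq\RR\to0 .
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $v_1,\ldots,v_m$ be real random functions in the unit ball of $H_p$, with $m$ fixed. Conditionally on $\G$, the vector $(\hat v_1,\ldots,\hat v_m)$ is centered Gaussian.
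\end{proposition}

\begin{Proof}
By taking rational linear combinations, we may consider a single function $v$. Fix $t\in\R$ and a tame function $w$ with $|w|\leq1$. Let $\varepsilon>0$, take $\Pi$ as in \eqref{eq:diffuse}, and put $v'=\Pi v^\flat$. Let $b$ be a tame representative of $\hE[e^{it\hat v'}\mid\G]$ with $|b|\leq1$. We may assume that the pair $(w,b)$ takes only $e^{o(j)}$ values given $\F_j$.

For $f$ in the unit ball of the range $W$ of $\Pi$, define
$$
a(f)=\Pi\big(w(e^{itf}-itbf)\big).
$$
The main point is that \emph{$a(v')$ is tame}. We prove this by showing that $a(f)$ can be recovered from a very noisy observation of $f$.

Fix $\F_j$ and a value of $(w,b)$. Let $\xi$ be a centered Gaussian element of $W$ with covariance $\lambda^2\Pi/j$, where $\lambda$ is a large constant. Put $c(x,y)=t^2\lambda^2\Pi(x,y)/j$, which is bounded by $t^2\lambda^2L$. For $F\in W$, set
$$
\Psi(F)=\Pi\big(w(e^{itF+c(\cdot,\cdot)/2}-itbF)\big),
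$$
where $c(\cdot,\cdot)$ stands for the function $x\mapsto c(x,x)$. Then
$$
\Psi(f+\xi)-a(f)=\Pi\big(we^{itf}Y+it\,q_f\,\xi\big),
$$
with
$$
Y=e^{it\xi+c(\cdot,\cdot)/2}-1-it\xi,\qquad q_f=w(e^{itf}-b).
$$
The field $Y$ is uncorrelated with $\xi$, and $\E_\xi Y(x)\overline{Y(y)}=e^{c(x,y)}-1-c(x,y)$. Therefore
\begin{equation}\label{eq:noise}
\E_\xi\|\Psi(f+\xi)-a(f)\|^2\leq\frac{C(t,\lambda,L)}{j^2}\iint|\Pi(x,y)|^3+t^2\lambda^2\LL q_f,Sq_f\RR .
\end{equation}
Since $\iint\Pi(x,y)^2\leq Lj$, the Cauchy--Schwarz inequality and \eqref{eq:diffuse} show that the first term tends to zero in probability. For $f=v'$ the second term does too, by \eqref{eq:pin}.

Fix $\eta>0$, and call $f$ \emph{admissible} for $(w,b)$ if the right-hand side of \eqref{eq:noise} is at most $\eta^2/8$. For such an $f$, the set
$$
E_f=\{F\in W:\ \|\Psi(F)-a(f)\|\leq\eta/2\}
$$
contains $f+\xi$ with probability at least $1/2$. The density of the law of $f+\xi$ with respect to that of $\xi$ has second moment $e^{j\|f\|^2/\lambda^2}$. By the Cauchy--Schwarz inequality, $E_f$ contains $\xi$ with probability at least $\frac14e^{-j/\lambda^2}$.

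If $\|a(f)-a(f')\|>\eta$, then $E_f$ and $E_{f'}$ are disjoint. The values of $a$ at admissible functions thus have an $\eta$-net of size at most $4e^{j/\lambda^2}$. Choose $\lambda^2=2/\eta$ and take the union of these nets over the $e^{o(j)}$ values of $(w,b)$. Since $v'$ is admissible with probability tending to one, $a(v')$ is $(\eta,j)$-tame. As $\eta$ is arbitrary, it is tame.

Proposition~\ref{prop:orth} now gives
$$
\int v^\flat a(v')=\int wv'\big(e^{itv'}-itbv'\big)\longrightarrow0\quad\text{in probability}.
$$
Let $\varepsilon\to0$. Then $\lim\E\|v'-v^\flat\|^2\to0$, and $\hat b$ tends in $\Lr^2$ to $b_t=\hE[e^{it\hat v}\mid\G]$. Since $|v^\flat|^2$ is uniformly integrable, we get
$$
\hE\big[\hat w\,\hat v\,(e^{it\hat v}-itb_t\hat v)\big]=0 .
$$
This holds for every bounded $\G$-measurable $\hat w$. With $\sigma^2=\hE[\hat v^2\mid\G]$, it reads $\hE[\hat ve^{it\hat v}\mid\G]=it\sigma^2b_t$. Take a regular conditional law, use rational $t$, and extend by continuity. Almost surely $\partial_tb_t=-t\sigma^2b_t$ for all $t$, whence $b_t=e^{-t^2\sigma^2/2}$.
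\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:general}]
Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of problems with $1\leq p=o(N)$ and, by measurable selection, a random $v$ in the unit ball of $H_p$ with the following property. With probability at least $\varepsilon$, the law of $v$ under $\mu$ is at distance at least $\varepsilon$ from all Gaussian scale mixtures.

Let the random function $\sigma\geq0$ represent $\hE[\hat v^2\mid\G]^{1/2}$. Since $\Sc\subset\G$, Proposition~\ref{prop:gauss} shows that, for each $t$,
$$
\int e^{itv}-\int e^{-t^2\sigma^2/2}\longrightarrow0\quad\text{in probability}.
$$
The second integral is the characteristic function of a Gaussian scale mixture. Both sequences of random laws are tight in probability, so their Prokhorov distance tends to zero in probability. This is a contradiction.
\end{Proof}

\section{The delocalized case}\label{sec:deloc}

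We now assume \eqref{eq:D} and fix $p\geq2$. The case $p=1$ of Theorem~\ref{thm:deloc} follows directly from Theorem~\ref{thm:general} and \eqref{eq:D}. Let
$$
z(x)=(e_1(x),\ldots,e_p(x)),\qquad\theta=z/|z|,\qquad\kappa(x,y)=\theta(x)\cdot\theta(y).
$$
By Proposition~\ref{prop:gauss}, $\hat z$ is Gaussian given $\G$, with a covariance matrix $\Sigma$ that may depend on the point $x$. We have to show that it does so only through a scalar factor.

By \eqref{eq:step},
\begin{equation}\label{eq:diag}
P_p(x,x)=|z(x)|^2,\qquad P_{p-1}(x,x)=|z(x)|^2\big(1-\kappa(x,X_p)^2\big).
\end{equation}
For $1\leq i\leq p$, the function $P_i(x,x)$ has integral $i$. It is at least $P_1(x,x)$, whose law under $\P\otimes\mu$ is that of $d^2$. By \eqref{eq:D}, the limit laws of all these functions are therefore carried by $(0,\infty)$ and integrate $|\log|$.

\subsection{Equidistribution of the directions}

The next lemma says, roughly, that two points coupled by $S$ have independent directions $\theta$.

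\begin{lemma}\label{lem:equi}
Let $\psi$ be a continuous even real function on the unit sphere of $\R^p$, and let $q=\psi(\theta)-\int\psi(\theta)$. For every $\Pi$ as in \eqref{eq:diffuse}, we have $\E\LL q,Sq\RR\to0$.
\end{lemma}

\begin{Proof}
Let $\varphi$ be bounded and continuous, and put
$$
\Phi(x,y)=\varphi\big(|z(x)|^2(1-\kappa(x,y)^2)\big),\qquad\Phi_j=\E[\Phi\mid\F_j],\qquad\bar\Phi_j(x)=\int\Phi_j(x,y)\,\dd\mu(y).
$$
By \eqref{eq:diag}, $\Phi(x,X_p)$ is a symmetric function of $X_p,\ldots,X_j$ given $\F_j$. Its conditional expectation given $\F_j$ and one of these points $X_i$ is $\Phi_j(x,X_i)$. After centering, these $j-p+1$ variables are orthogonal. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\E\iint\big(\Phi_j(x,y)-\bar\Phi_j(x)\big)^2\leq\frac{\|\varphi\|_\infty^2}{j-p+1}.
\end{equation}

Let $s(x)=\int S(x,y)\,\dd\mu(y)$ and $\bar s=\int s$. Let $U(x,y)$ be either $S(x,y)$ or $s(y)$, and set $\bar U(x)=\int U(x,y)\,\dd\mu(y)$, which is $s(x)$ or $\bar s$ respectively. In both cases $U$ is $\F_j$-measurable and $\E\iint U^2=o(j)$. Hence \eqref{eq:bessel} gives
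$$
\E\iint(U-\bar U)\Phi=\E\iint U(\Phi_j-\bar\Phi_j)\longrightarrow0 .
$$

Consider the finite measures with densities $U$ and $\bar U$ with respect to $\P\otimes\mu\otimes\mu$. We have just shown that they give the same limit law to $|z(x)|^2(1-\kappa^2)$. They obviously give the same law to $|z(x)|^2$. Since $\bar U\leq L$, both limit laws integrate $|\log|$. Subtracting the two logarithms, we obtain $J(U)=J(\bar U)<\infty$, where
$$
J(U)=\sum_{m\geq1}\frac1m\lim\E\iint U(x,y)\,\kappa(x,y)^{2m}
$$
is the integral of $-\log(1-\kappa^2)$ under the limit measure.

Thus $J(S)=J(s(x))$ and $J(s(y))=J(\bar s)$, all four numbers being finite. It follows that
$$
\sum_{m\geq1}\frac1m\lim\E\iint\big(S(x,y)-s(x)-s(y)+\bar s\big)\,\kappa(x,y)^{2m}=0 .
$$
The $m$-th double integral equals $\sum_I\LL q_I,Sq_I\RR$, where the $q_I$ are the entries of $\theta^{\otimes2m}-\int\theta^{\otimes2m}$. All these terms are nonnegative, so each has limiting expectation zero. This proves the lemma for even polynomials. The general case follows from the Stone--Weierstrass theorem, since $\|S\|\leq L$.
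\end{Proof}

\subsection{The covariance matrix}

We can now show that the covariance is uncorrelated with the direction.

\begin{proposition}\label{prop:uncorr}
For every continuous even $\psi$, almost surely,
\begin{equation}\label{eq:uncorr}
\hE[\psi(\hat\theta)\,\Sigma\mid\Sc]=\hE[\psi(\hat\theta)\mid\Sc]\;\bar\Sigma,\qquad\text{where }\bar\Sigma=\hE[\Sigma\mid\Sc].
\end{equation}
\end{proposition}

\begin{Proof}
Let $q$ be as in Lemma~\ref{lem:equi}, and let $\phi$ be a bounded tame representative of $\hE[\hat q\mid\G]$, taking $e^{o(j)}$ values given $\F_j$. Take $\Pi$ as in \eqref{eq:diffuse} for the functions $e_1,\ldots,e_p$. Lemma~\ref{lem:equi} and \eqref{eq:pin}, the latter applied to $q-\phi$, give $\E\LL\phi,S\phi\RR\to0$.

The operator $\Pi\phi\Pi$ has squared Hilbert--Schmidt norm $j\LL\phi,S\phi\RR$, which is therefore $o(j)$ in probability. Cover the image of the unit ball as in Lemma~\ref{lem:tame}(a), for each value of $\phi$ for which this norm is small. We find that $\Pi\phi\Pi e_b^\flat$ is tame for $1\leq b\leq p$. By Proposition~\ref{prop:orth},
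$$
\int\phi\,(\Pi e_a^\flat)(\Pi e_b^\flat)\longrightarrow0\quad\text{in probability}.
$$
The function $\phi$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$, we obtain $\hE[\hat\phi\,\hat e_a\hat e_b\mid\Sc]=0$. Since $\hat\phi$ and $\Sigma$ are $\G$-measurable,
$$
\hE[\hat q\,\Sigma_{ab}\mid\Sc]=\hE[\hat\phi\,\Sigma_{ab}\mid\Sc]=\hE[\hat\phi\,\hat e_a\hat e_b\mid\Sc]=0,
$$
which is \eqref{eq:uncorr}.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:deloc}]
The limit in distribution of $\nu$ is the conditional law $\hat\nu$ of $\hat z$ given $\Sc$. Its matrix of second moments is $\bar\Sigma$, and $\bar\Sigma\preceq I$ by Fatou's lemma.

Given $\F_p$, the vectors $z(X_p),\ldots,z(X_1)$ are independent with law $\nu$. By the Gram--Schmidt process, their squared determinant is $\prod_{i=1}^pP_i(X_i,X_i)$. Each factor is bounded away from zero in probability. Hence $\hat\nu$ almost surely charges no hyperplane through the origin. In particular, $\bar\Sigma$ is positive definite and $\Sigma\neq0$.

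Put $\Sigma'=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$, so that $\hE[\Sigma'\mid\Sc]=I$. Let $\theta'$ be the direction of $\bar\Sigma^{-1/2}\hat z$. Outside a single null set, \eqref{eq:uncorr} holds for all $\psi$, and so we may let $\psi$ depend on $\Sc$. Applying it to the entries of $\theta'\theta'^T$ gives
\begin{equation}\label{eq:one}
\hE[\theta'^T\Sigma'\theta'\mid\Sc]=1 .
\end{equation}
On the other hand, let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Sigma'$, and let $g$ be a standard Gaussian vector. Then
$$
\hE[\theta'^T\Sigma'\theta'\mid\G]=\sum_{i=1}^p\lambda_im_i,\qquad m_i=\E_g\frac{\lambda_ig_i^2}{\sum_l\lambda_lg_l^2}.
$$
The $m_i$ sum to one, and $m_i>m_l$ whenever $\lambda_i>\lambda_l$. By Chebyshev's sum inequality, $\sum_i\lambda_im_i\geq\Tr(\Sigma')/p$, with equality only if $\Sigma'$ is scalar. The right-hand side has conditional expectation $1$ given $\Sc$, so \eqref{eq:one} forces equality almost surely.

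Thus $\Sigma=\sigma^2\bar\Sigma$ for some $\G$-measurable $\sigma>0$. Given $\Sc$, the vector $\hat z$ is therefore $\sigma G$, with $G$ Gaussian of covariance $\bar\Sigma$ and independent of $\sigma$.

Finally, assume that $d^2$ is uniformly integrable. As $\E d^2=1$, its limit law has mean $1$. This mean is also the expectation of $\zeta^T\bar\Sigma\zeta$, where $\zeta$ is a unit normal to $p-1$ independent vectors of law $\hat\nu$. The line $\R\zeta$ is distributed as the span of a Gaussian vector of covariance $\bar\Sigma^{-1}$, so its law has full support. Since $\bar\Sigma\preceq I$, we conclude that $\bar\Sigma=I$.
\end{Proof}

\section{Application to the SADM method}

We return to instance {\bf(a)}, in the invertible case, and fix $k\geq1$. The solutions of the first $n-k$ random equations form an affine subspace of $\R^n$ of dimension $k$. Let $\alpha^{(k)}$ minimize $\|\rho(a)\|$ on this subspace. It is the least-squares solution constrained by the equations already drawn. Choose a basis $u_1,\ldots,u_k$ of the direction of the subspace, depending only on these equations, such that the functions $\sum_l(u_i)_l\gamma_l$ are orthonormal. The SADM solution can then be written as
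$$
\beta=\alpha^{(k)}+\|\rho(\alpha^{(k)})\|\sum_{i=1}^kC_iu_i .
$$
The \emph{standard Cauchy law} on $\R^k$ is the law of $(g_1,\ldots,g_k)/|g_0|$, with independent standard normal $g_i$. A \emph{Cauchy law} is its image under an invertible affine map.

\begin{corollary}\label{cor:cauchy}
Assume \eqref{eq:D}. As $n\to\infty$, the conditional laws of $(C_1,\ldots,C_k)$ given the first $n-k$ equations form a tight sequence of random measures, and every limit in distribution is almost surely a Cauchy law. If $d^2$ is uniformly integrable, they converge in probability to the standard Cauchy law.
\end{corollary}

\begin{Proof}
Apply Theorem~\ref{thm:deloc} with $p=k+1$. Use the orthonormal basis of $H_{k+1}$ made of $\rho(\alpha^{(k)})/\|\rho(\alpha^{(k)})\|$ and the functions $-\sum_l(u_i)_l\gamma_l$. The last $k$ equations say that $(1,C_1,\ldots,C_k)$ is orthogonal to $k$ independent vectors of law $\nu$.

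The normal line is a continuous function of $k$ linearly independent vectors, and it does not depend on their lengths. In the limit it is therefore spanned by a centered Gaussian vector of covariance $\bar\Sigma^{-1}$. The ratios of the coordinates of such a vector to its first coordinate follow a Cauchy law, which is standard when $\bar\Sigma=I$.
\end{Proof}

In the second case the two methods are reconciled in a precise sense. Given all but $k$ equations, the SADM distribution is asymptotically a Cauchy law centered at the constrained least-squares solution, and its scale is the norm of the corresponding residue.

Uniform integrability of $d^2$ holds, for instance, if $\|h\|_{\Lr^4}\leq C\|h\|$ on $V$. Condition \eqref{eq:D} holds in each of the following situations.
\begin{itemize}
\item \emph{Small-ball problems.} Suppose that $\mu(|h|\leq t\|h\|)\leq Ct^c$ for all nonzero $h\in V$. Then \eqref{eq:D} follows by conditioning on $H_1$. This covers every isotropic row law whose one-dimensional marginals have uniformly bounded densities, with no moment beyond the second.
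\item \emph{Polynomial approximation.} Let $\mu$ be a log-concave measure with a density, in any dimension, and let $f$ and the $\gamma_i$ be polynomials of degree at most a fixed $r$. The inequalities of Carbery and Wright \cite{cw} give $\mu(|h|\leq t\|h\|)\leq C_rt^{1/r}$ and $\|h\|_{\Lr^4}\leq C_r\|h\|$. The standard Cauchy limit thus holds for any linearly independent family of such polynomials.
\item \emph{Problems with a bound on the inverse.} Let $A$ be the matrix of values of an orthonormal basis of $V$ at $X_1,\ldots,X_N$. Then $\|A^{-1}\|_\HS^2=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the others. By exchangeability,
$$
\P(d\leq t)\leq t+\P(\|A^{-1}\|_\HS^2>N/t).
$$
Any estimate of the form $\P(\|A^{-1}\|_\HS>s\sqrt N)\leq Cs^{-c}+o(1)$ therefore implies the conditional Cauchy law.
\end{itemize}

Two examples show that the form of Corollary~\ref{cor:cauchy} is imposed by the problem. First, \eqref{eq:D} cannot be dropped. Take $\gamma_i(x)=x^{i-1}$ and $f(x)=x^n$, with $\mu$ uniform on an interval. Then $\rho(\beta)$ is the monic polynomial vanishing at the sample points, and $\beta_n$ is their sum. Given all the points but one, $\beta_n$ is uniformly distributed, for every $n$.

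Second, the conditioning cannot be removed. Let the row $(\gamma_1,\ldots,\gamma_n,f)$ be a standard Gaussian vector $g$ with probability $1-1/n$, and let it be $(1,0,\ldots,0)+n^{-2}g$ otherwise. The small-ball and fourth-moment conditions above both hold. If no row of the second kind is drawn, $\beta_1$ is standard Cauchy. If one is drawn, the unit normal to the rows has first coordinate $O(n^{-3/2})$, while its last coordinate is of order $n^{-1/2}$ by rotation invariance. Then $\beta_1\to0$. The unconditional limit law of $\beta_1$ thus has an atom of mass $1-1/e$.

\section{Conclusion}

The Gaussian behavior of the residue of a large random square subsystem is a consequence of the independence of the equations alone. The problem from which they are drawn affects only the law of a scale factor. When the residue is delocalized, the Cauchy law observed with the SADM method follows, in its conditional form.

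These results are asymptotic in the number of unknowns, and the proof gives no rate. They do not describe small systems such as the three-point model of water studied in \cite{ccf}. We have not verified \eqref{eq:D} for Coulomb potentials. Theorem~\ref{thm:general} applies to them, but the limiting mixture may then be concentrated at zero.

\appendix

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

The norm $\|P_k\phi\|$ is nondecreasing in $k$, so we may take $k=\lceil K/D\rceil$. Put $f_i=P_i\phi$ for $k\leq i\leq K$. By \eqref{eq:step},
$$
\|f_i\|^2-\|f_{i-1}\|^2=\frac{f_i(X_i)^2}{i\,r_i(X_i)^2}.
$$
Let $c=\varepsilon^4/4$. If $\|f_i\|>\varepsilon$, set $E_i=\{|f_i|\geq\sqrt c\,r_i\}$, and otherwise set $E_i=\Omega$. In the first case,
$$
\varepsilon^2\leq\|f_i\|^2=\LL\phi,f_i\RR\leq\int|f_i|\leq\mu(E_i)^{1/2}+\frac{\varepsilon^2}{2},
$$
because $\|f_i\|\leq1$ and $\int r_i\leq1$. Thus $E_i$ is an $\F_i$-measurable set with $\mu(E_i)\geq c$ in both cases.

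On the event $\{\|f_k\|>\varepsilon\}$ we have $\|f_i\|>\varepsilon$ for all $i\geq k$. Summing the decrements of $\|f_i\|^2$ gives, on this event,
$$
\sum_{i=k+1}^K\frac1i\,\one_{X_i\in E_i}\leq\frac1c .
$$
The conditional means of the terms add up to at least $c\sum_{i=k+1}^K1/i\geq c\log(D/3)$. Choose $D$ so that this is at least $1/c+1$. By the Azuma--Hoeffding inequality, the event has conditional probability at most
$$
\exp\Big(-2\Big/\sum_{i>k}i^{-2}\Big)\leq e^{-2k}\leq e^{-K/D}.
$$

\section{A reweighting lemma}

The following is a version, for general measures, of the coherence-reducing reweighting of \cite{cohen}.

\begin{lemma}\label{lem:weight}
Let $H\subset\Lr^2(\mu)$ have dimension $K$, and assume that no nonzero element of $H$ vanishes on a set of positive measure. For every $L\geq2$ there is a function $0\leq w\leq1$ with $\mu(w<1)\leq1/L$ such that $wH$ has dimension $K$ and the orthogonal projection $Q$ onto $wH$ satisfies $Q(x,x)\leq LK$.
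\end{lemma}

\begin{Proof}
Starting from $w_0=1$, define
$$
\Lambda_i(x)=\sup\{h(x)^2:\ h\in H,\ \|w_ih\|\leq1\},\qquad w_{i+1}^2=\min(1,LK/\Lambda_i).
$$
By induction, $w_i$ is nonincreasing and $\Lambda_i$ is nondecreasing in $i$. The projection onto $w_iH$ has diagonal $w_i^2\Lambda_i$. Hence
$$
K=\int w_i^2\Lambda_i\geq\int w_{i+1}^2\Lambda_i\geq LK\,\mu(w_{i+1}<1).
$$
The limit $w$ of the $w_i$ therefore satisfies $\mu(w<1)\leq1/L$. By the assumption on $H$, the form $h\mapsto\|wh\|^2$ is positive definite on $H$. Consequently $\Lambda_i$ converges to the function $\Lambda$ associated with $w$, and
$$
Q(x,x)=w(x)^2\Lambda(x)=\min(\Lambda(x),LK).
$$
The construction is measurable in $H$.
\end{Proof}

\end{document}
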